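# Temporal-Difference Learning of Event-Conditioned Values at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to learn the expected return conditional on an event that may occur later in the episode. Herlau and Larsen base their mediation analysis on these conditional values and show that bootstrapped estimates converge. We determine the rate for finite episodic problems with a fixed policy and causal variable, when every state can be sampled.

Let $H$ bound the nonnegative rewards and the values. Let $T$ bound the mean episode length, with and without conditioning, and let $\kappa$ bound the factor by which one transition can raise the probability of the event. An online temporal-difference method, started from zero, reaches accuracy $\varepsilon$ with $\tilde O(\kappa TH^2/\varepsilon^2)$ transitions per state, however rare the event is. With at least four states, $\kappa,T\ge4$ and $\varepsilon\le H/200$, this is optimal among all estimators up to logarithms. It is optimal up to a constant once $H/\varepsilon$ exceeds a polylogarithmic threshold. The results allow undiscounted returns, deterministic causal variables and off-policy data.

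## Introduction

An agent that wants to know whether an event matters for its success must compare the episodes in which the event occurs with those in which it does not. Herlau and Larsen (2022) turn this comparison into a learning objective through the natural indirect effect (NIE) of Pearl (2001). They estimate the required conditional returns with generalized Bellman equations.

Their main theorem states that the estimates converge even when every quantity is bootstrapped. It assumes a discount factor below one and an event whose probability of firing lies strictly between zero and one in each state. It gives no sample size, and they describe the behavior as that of temporal-difference (TD) learning with worse constants.

We ask: what does conditioning on a future event cost, and can an online method avoid paying more?

To illustrate, suppose an agent must pass a long sequence of doors, and let the event be that it opens the last one. The probability $p$ of this event may be exponentially small in the number of doors. A conditional value is a quotient with denominator $p$. Applying the usual absolute-error guarantees for TD learning to the numerator and denominator therefore costs a factor $p^{-2}$. Yet no single transition is very surprising, since passing one door improves the agent's chances only by a constant factor.

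We show that this one-step factor $\kappa$ takes the place of $p$. In the finite episodic setting, with nonnegative rewards and every state sampled, we prove two results:

1. An online method has error of order $H\sqrt{\kappa T/N}$ after $N$ transitions per state. From zero initialization this holds as soon as $N$ exceeds $\kappa T$ by a polylogarithmic factor. Neither of the two assumptions above is needed (Theorem 1).
2. In the parameter range given in the abstract, no estimator has a better worst-case rate, even if both assumptions are imposed. The same rate governs the NIE (Theorem 2).

Our method modifies the update of Herlau and Larsen. It postpones the division to the end, and it bootstraps from a mixture of about $\log_2T$ tables with different learning rates.

**Related Work:** For ordinary discounted values and rewards in $[0,1]$, synchronous TD learning needs $\tilde O((1-\gamma)^{-3}\varepsilon^{-2})$ samples per state (Li et al. 2024), which is the minimax rate (Azar, Munos, and Kappen 2013). Peng (2026) extends this to single trajectories and to coupled nonnegative affine predictions with row sums at most $\gamma<1$. Yin et al. (2022) treat undiscounted evaluation. All of these bound absolute errors. Relative errors are studied by Cheng and Weare (2024), who show that least-squares TD can predict exponentially rare events efficiently. They bound the asymptotic variance of an estimator built from the empirical transition matrix. Our guarantee is non-asymptotic, needs no transition matrix, and has a matching lower bound. Relative variance linear in the horizon is also known for particle methods, under mixing conditions and with simulation from chosen states (Cérou, Del Moral, and Guyader 2011).

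Several ingredients are borrowed. The one-step factor is the density of a Doob transform, and a similar ratio appears in hindsight credit assignment (Harutyunyan et al. 2019). We use iterate averaging (Polyak and Juditsky 1992), moving-average targets (Lillicrap et al. 2016), and the approximation of power laws by exponentials (Bochud and Challet 2007). Chen, Lu, and Zhang (2026) keep value snapshots at dyadic scales, for variance reduction. That widely dispersed paths seldom intersect, and so control second moments, is familiar from percolation and polymer models (Benjamini, Pemantle, and Peres 1998; Comets 2007). Our truncation of large ratios is in the spirit of Chatterjee and Diaconis (2018).

## Methods

We work with a finite Markov decision problem with a set $\mathcal S$ of $n$ nonterminal states and a terminal state $\dagger$. Fix a policy $\pi$ and a discount factor $\gamma\in[0,1]$. Under $\pi$, the episode ends after an almost surely finite number $L$ of transitions from every start. The return is $G_0=\sum_{t<L}\gamma^tR_{t+1}$, and $v(s)=\mathbb E_s[G_0]$. The letters $c,C$ denote positive universal constants.

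### Causal Variables and Conditional Values

Following Herlau and Larsen, a causal variable is specified by a known function $\Phi:\mathcal S\to[0,1]$. We write $\bar\Phi=1-\Phi$. Given the trajectory, draw $Z_t\sim\mathrm{Bern}(\Phi(S_t))$ independently, and set $Z=\max_{t<L}Z_t$. For a fixed $z\in\{0,1\}$, define

$$h(s)=P_s(Z=z),\qquad u(s)=\mathbb E_s[G_0\mathbf 1\{Z=z\}],\qquad v^z(s)=u(s)/h(s),$$

the last whenever $h(s)>0$. For two policies and a start state $s_0$, their objective is

$$\mathrm{NIE}=\big(v^1_{\pi_a}(s_0)-v^0_{\pi_a}(s_0)\big)\big(P_{s_0}^{\pi_b}(Z=1)-P_{s_0}^{\pi_a}(Z=1)\big).\tag{1}$$

Let $H>0$ and $T\ge2$ satisfy, wherever the quantities are defined,

$$0\le R_t\le H,\qquad v,\ v^z\le H,\qquad \mathbb E_s[L]\le T,\qquad \mathbb E_s[L\mid Z=z]\le T.\tag{2}$$

For a single terminal reward of $+1$ we may take $H=1$. For rewards in $[0,1]$ we may take $H=H_\gamma:=\min\{T,(1-\gamma)^{-1}\}$.

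The evidence carried by one transition is

$$\rho(s,s')=\frac{P_s(Z=z\mid S_1=s')}{P_s(Z=z)}=\frac{z\Phi(s)+\bar\Phi(s)h(s')}{h(s)},$$

where $h(\dagger)=1-z$, and $\rho(s,\cdot)=0$ if $h(s)=0$. Our main case is $\rho\le\kappa$ on all transitions of positive probability.

We also allow exceptions. For a threshold $\kappa\ge1$, let $\mathcal E_\kappa$ be the event that $\rho(S_t,S_{t+1})>\kappa$ at some time $t<L$ with $Z_0=\dots=Z_t=0$. Put

$$\Delta_\kappa(s)=\mathbb E_s\big[(H+G_0)\mathbf 1_{\mathcal E_\kappa}\mid Z=z\big].$$

In the main case $\Delta_\kappa=0$.

### Bellman Updates

Set $v(\dagger)=u(\dagger)=0$. Conditioning on $Z_0$ and the first transition $(R,S')$ gives

$$\begin{aligned}
v(s)&=\mathbb E_s\big[R+\gamma v(S')\big],\\
h(s)&=\mathbb E_s\big[z\Phi(s)+\bar\Phi(s)h(S')\big],\\
u(s)&=\mathbb E_s\big[z\Phi(s)v(s)+\bar\Phi(s)\big(R\,h(S')+\gamma u(S')\big)\big].
\end{aligned}\tag{3}$$

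These are the recursions of Herlau and Larsen with the denominators cleared. We write them as $f=\mathcal Bf$ for $f=(v,h,u)$. Dropping the expectations gives a random affine map $\hat{\mathcal B}$, whose three entries at $s$ are computed from one *sample* $(R,S')$ at $s$.

A table $F=(F_v,F_h,F_u)$ yields an estimate $\mathrm{val}_s(F)$ of $v^z(s)$. It is $F_u(s)/F_h(s)$ clipped to $[0,H]$, or $0$ if $F_h(s)\le0$.

States may be visited in any history-dependent order, provided each is almost surely visited infinitely often. Each visit produces a fresh sample. This covers episodes with resets as well as a generative model.

> **Algorithm 1: Multi-rate conditional TD**
>
> Parameters: integers $J,K,m$ and an initial table $F_0$.
>
> 1. For $j=1,\dots,J$, set $\alpha_j=2^{-j}$, $\lambda_j=\alpha_j/(1-2^{-J})$ and $F_0^j=F_0$.
> 2. In each round $k=1,\dots,2K$:
>    - At each state, average the targets $\hat{\mathcal B}F_{k-1}$ over the first $m$ samples seen there in this round. The round ends when every state has $m$ samples. Call the table of averages $Y_k$.
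>    - Set $F_k^j=(1-\alpha_j)F_{k-1}^j+\alpha_jY_k$ for every $j$, and $F_k=\sum_j\lambda_jF_k^j$.
> 3. Return $\hat v^z(s)=\mathrm{val}_s(\bar F)$, where $\bar F=\frac1K\sum_{k=K+1}^{2K}F_k$.

The method uses $N=2Km$ samples per state, each once, and stores $O(nJ)$ numbers. All three components are bootstrapped together from the same samples.

**Theorem 1 (Finite-sample convergence).** *Let $\gamma\in[0,1]$ and $0\le\Phi\le1$. Assume (2), and fix $s$ with $h(s)>0$. Let $B_0\ge0$ be such that the entries of $F_0$ have absolute value at most $B_0$ in the $h$ component and at most $B_0H$ in the other two.*

*(i) For every $k\ge0$,*

$$|\mathrm{val}_s(\mathcal B^kF_0)-v^z(s)|\le12H\Big(1+\frac{B_0}{h(s)}\Big)2^{-k/(9T)}.$$

*(ii) There is a universal constant $C_0$ with the following property. Let $\kappa\ge1$, $0<\delta\le1/4$, $J=\lceil\log_2T\rceil$ and $\ell=\log(nN/\delta)$. Suppose that*

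$$m\ge C_0\kappa J\ell^2,\qquad K\ge C_0TJ\big(\ell+\log(1+B_0/h(s))\big).\tag{4}$$

*Then, with probability at least $1-\delta$,*

$$|\hat v^z(s)-v^z(s)|\le CH\sqrt{\frac{\kappa T}{N}}\,\log\frac1\delta+\frac{C\Delta_\kappa(s)}{\delta}.$$

When $F_0=0$ and $\rho\le\kappa$, the probability $h(s)$ appears nowhere in the guarantee. A random initialization is covered by conditioning on it.

Almost sure convergence follows without knowledge of $\kappa$ or $T$. Restart the method for $i=2,3,\dots$ with $K=m=2^i$ and $J=\lceil\log_2i\rceil$. For large $i$, the theorem applies with $T=i$, $\kappa=\max\rho$ and $\delta=i^{-2}$. The Borel–Cantelli lemma then gives convergence.

The proof, given in the appendix, has two parts. First, a state that is revisited often cannot inject much relative noise per visit. The expected total over all visits is $O(\kappa)$, and a concavity argument shows that this remains true for bootstrapped targets. Second, the mixture of learning rates makes each bootstrap step look back by a heavy-tailed delay. After $i$ steps, for $i$ up to order $T$, no single round carries more than $O(1/i)$ of the weight. A single learning rate would give only $O(i^{-1/2})$, and our argument would then require order $T^{3/2}$ samples.

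### Off-Policy Learning Without Importance Weights

Suppose an arbitrary, possibly unknown behavior rule selects the actions, and tries every pair $(s,a)$ with $\pi(a\mid s)>0$ infinitely often. In each round, keep the first $m$ transitions from each such pair. Define the $i$-th target at $s$ as the $\pi(\cdot\mid s)$-weighted average of the $i$-th targets of the actions.

Theorem 1 then holds unchanged, with $N$ counted per state–action pair. The proof covers both versions. In particular, the bias that clipping causes in the $V$-trace method of Herlau and Larsen does not arise.

### Optimality

Fix $n,\gamma,H,T,\kappa$ and $z$, and consider all problems satisfying (2) and $\rho\le\kappa$. Let $N_{\rm val}$ be the least $N$ for which some estimator, given $N$ samples per state, achieves

$$\max_{s:\,h(s)>0}|\hat v^z(s)-v^z(s)|\le\varepsilon$$

with probability at least $1-\delta$ on every such problem. The estimator may use unlimited memory and computation.

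Define $N_{\rm NIE}$ likewise for estimating (1), with samples counted per state–action pair. Here $\pi_a$ satisfies (2) and $\rho\le\kappa$ for both values of $z$, and $\pi_b$ has mean episode length at most $T$ from every state.

**Theorem 2 (Minimax rate).** *Let $n,\kappa,T\ge4$, $\gamma\in[0,1]$, $0<\varepsilon\le H/200$ and $0<\delta\le1/20$. Then*

$$c\,\frac{\kappa TH^2}{\varepsilon^2}\log\frac n\delta\ \le\ N_{\rm val}\ \le\ C\kappa T\Big(\frac{H^2}{\varepsilon^2}+\log^5(n\kappa T)\Big)\log\frac n\delta .$$

*The same bounds hold for $N_{\rm NIE}$, with $\log(1/\delta)$ in place of $\log(n/\delta)$. The upper bounds are attained using medians of independent runs of Algorithm 1. The lower bounds remain valid if we also require $0<\Phi<1$ and rewards at most $H/H_\gamma$.*

## Examples

### The Price of Conditioning

Take rewards in $[0,1]$ and $T\ge H=(1-\gamma)^{-1}$. Up to logarithms, ordinary policy evaluation costs $H^3/\varepsilon^2$ samples per state. In the range of Theorem 2, conditioning multiplies this cost by $\kappa T(1-\gamma)$, and no method avoids the factor in the worst case.

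Discounting does not remove the dependence on $T$. Even for $\gamma=0$, the weight given to a first transition depends on how the rest of the episode unfolds.

### A Maze with Many Doors

Suppose every possible transition under $\pi$ has probability at least $1/4$, episodes last at most $T$ steps, and success pays $1$. Let $\Phi$ be the indicator of a set of states. Herlau and Larsen use such a $\Phi$ in their tabular experiment, although their theorem excludes it.

Since $\rho(s,S')$ has mean one whenever $h(s)>0$, we have $\rho\le4$. Hence $\tilde O(T/\varepsilon^2)$ samples per state suffice. The event can nevertheless have probability $e^{-\Theta(T)}$, in which case rollouts from the start state need exponentially many episodes to see it once.

## Conclusion

In the parameter range of Theorem 2, the worst-case cost of a conditional value is set by the evidence in one transition and by the length of an episode. An online method with $O(\log T)$ tables attains this rate, without discounting and without restrictions on $\Phi$.

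The results have three limits. They concern Algorithm 1, and we claim no rate for the original ratio update. They count samples per state, so the time needed to reach all states is a separate matter. Finally, they are tabular and keep $\Phi$ and the policies fixed. We do not address learning these jointly, or function approximation.

## Appendix

Inequalities between vectors are entrywise.

The retained samples fill slots indexed by round, state (or state–action pair) and position in the batch. They are jointly independent, with the correct laws. To see this, assign to each slot a bounded function with mean one under its law. The slot that an observation fills is determined before the observation is seen. The product of the functions over the filled slots is therefore a bounded martingale. All slots are eventually filled, so the full product has mean one. Taking normalized indicators proves the claim.

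We write $\mathcal F_k$ for the $\sigma$-field generated by the retained samples of rounds $1,\dots,k$.

### A. The Delay Distribution

Define a probability distribution on $d\ge1$ by $\nu(d)=\sum_j\lambda_j\alpha_j(1-\alpha_j)^{d-1}$. With the convention $Y_l=F_0$ for $l\le0$, Algorithm 1 gives

$$F_k=\sum_{d\ge1}\nu(d)Y_{k+1-d}.\tag{5}$$

Let $D_1,D_2,\dots$ be independent with law $\nu$, and put

$$\tau_i=D_1+\dots+D_i,\qquad a_i=\max_tP(\tau_i=t),\qquad I_k=\max\{i:\tau_i\le k\}.$$

Write $\mathcal BF=b+MF$, with fixed point $f$. By (5), the mean error $e_k=\mathbb EF_k-f$ satisfies

$$e_k=P(D_1>k)e_0+\sum_{d=1}^k\nu(d)Me_{k-d}.$$

Conditioning on $D_1$ shows that $\mathbb E[M^{I_k}]e_0$ satisfies the same recursion. Hence

$$\mathbb EF_k=f+\mathbb E[M^{I_k}](F_0-f).\tag{6}$$

Let $t_0=\lceil8T\rceil\le9T$. We will use $T\le2^J<2T$ and $\alpha_j\le\lambda_j\le2\alpha_j$.

**Lemma 1.** *(a) The sequence $a_i$ is nonincreasing, and $a_i\le C/(i+1)$ for $0\le i\le t_0$.*

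*(b) Suppose $M\ge0$ and $w\ge0$ satisfy $Mw\le w$ and $\sum_{i\ge0}M^iw\le4Tw$. Then*

$$M^iw\le2^{-\lfloor i/t_0\rfloor}w,\qquad \mathbb E[M^{I_k}]w\le Ce^{-ck/(JT)}w.$$

*Proof.* (a) Convolution cannot increase the largest atom, which gives monotonicity.

Let $\varphi$ be the characteristic function of $\nu$. The $j$-th geometric component, shifted to start at zero, has characteristic function $\varphi_j(\theta)=\alpha_j/(1-(1-\alpha_j)e^{\mathrm i\theta})$. For $|\theta|\le\pi$,

$$|\varphi_j(\theta)|^2=\frac{\alpha_j^2}{\alpha_j^2+2(1-\alpha_j)(1-\cos\theta)}\le\frac{5\alpha_j^2}{5\alpha_j^2+\theta^2}.$$

In the identity $1-|\varphi(\theta)|^2=\mathbb E[1-\cos(\theta(D_1-D_2))]$, keep only the event that $D_2=1$ and $D_1$ comes from component $j$. Since $\nu(1)\ge1/4$ and $1-\operatorname{Re}\varphi_j\ge(1-|\varphi_j|^2)/2$, we get

$$1-|\varphi(\theta)|^2\ge\frac18\cdot\frac{\alpha_j\theta^2}{5\alpha_j^2+\theta^2}.$$

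If $|\theta|\le2^{-J}$, take $j=J$. Otherwise take the largest $\alpha_j\le|\theta|$, which is at least $|\theta|/(2\pi)$. In both cases $1-|\varphi(\theta)|^2\ge c\min\{|\theta|,2^J\theta^2\}$. Fourier inversion now gives, for $i\ge1$,

$$a_i\le\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(\theta)|^i\,d\theta\le C\big(i^{-1}+(2^Ji)^{-1/2}\big).$$

For $i\le t_0\le9\cdot2^J$ we have $(2^Ji)^{-1/2}\le3/i$. Also $a_0=1$.

(b) The vectors $M^iw$ decrease with $i$, so $t_0M^{t_0}w\le4Tw$. Thus $M^{t_0}w\le w/2$, which proves the first claim.

For the second, put $\vartheta=2^{-J-1}$, so that $1/(4T)<\vartheta\le\alpha_j/2$. Then

$$\mathbb E(1-\vartheta)^{-D_1}=\sum_j\frac{\lambda_j\alpha_j}{\alpha_j-\vartheta}\le1+2\vartheta\sum_j\frac{\lambda_j}{\alpha_j}\le e^{4J\vartheta}.$$

With $i_0=\lfloor k/(8J)\rfloor$, Markov's inequality gives

$$P(I_k<i_0)=P(\tau_{i_0}>k)\le e^{4J\vartheta i_0-\vartheta k}\le e^{-k/(8T)}.$$

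Therefore $\mathbb E[M^{I_k}]w\le\big(e^{-k/(8T)}+2^{-\lfloor i_0/t_0\rfloor}\big)w$. ∎

### B. Weighted Error Bounds for Nonnegative Systems

In this section, Algorithm 1 is run from $F_0=0$ on a general random map $\hat{\mathcal B}F=\hat b+\hat MF$. The map has nonnegative coefficients and mean $\mathcal BF=b+MF$.

We call its coordinates *nodes*. Each state owns at most three nodes, whose rows are determined by the sample at that state. The nodes are also divided into ordered *layers*. We assume that there is a vector $w>0$ such that:

- **(A1)** $\hat M$ is block triangular with respect to the layers, and its diagonal blocks have row sums at most one.
- **(A2)** $\mathcal Bw\le w$, and $\hat{\mathcal B}w\le3\kappa w$ almost surely.
- **(A3)** $\sum_{i\ge0}M^iw\le4Tw$.

The fixed point is $f=\sum_iM^ib$, and $0\le f\le w$.

**Proposition 1.** *Assume (A1)–(A3), and take the parameters of Theorem 1(ii) with $B_0=0$. For each node $y$, with probability at least $1-\delta/4$,*

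$$|\bar F(y)-f(y)|\le C\sqrt{\kappa T/N}\,\log(1/\delta)\,w(y).$$

Put $Q(y,x)=M(y,x)w(x)/w(y)$. This matrix is substochastic, and $\sum_iQ^i\mathbf 1\le4T\mathbf 1$. Define

$$\Gamma_t=\sum_{i\ge0}P(\tau_i=t)Q^i,\qquad \xi_l=(Y_l-\mathcal BF_{l-1})/w .$$

By (5), $Y_k-\mathbb EY_k=w\xi_k+M\sum_{d<k}\nu(d)(Y_{k-d}-\mathbb EY_{k-d})$. Iterating gives

$$(Y_k-\mathbb EY_k)/w=\sum_{l=1}^k\Gamma_{k-l}\,\xi_l.\tag{7}$$

Let $\chi_l$ be the indicator that $Y_k\le2w$ for all $k<l$. When $\chi_l=1$, we have $F_{l-1}\le2w$. By (A2), every target at $x$ in round $l$ then lies in $[0,6\kappa w(x)]$. Define the $\mathcal F_{l-1}$-measurable variance of one target,

$$\sigma_l^2(x)=\chi_l\operatorname{Var}\big(\hat{\mathcal B}F_{l-1}(x)/w(x)\ \big|\ \mathcal F_{l-1}\big).$$

The next lemma is the central estimate. Its bound does not depend on how often $x$ is revisited.

**Lemma 2 (Variance budget).** *For all nodes $x,y$ and all $0\le r<k$,*

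$$\mathbb E\Big[\sum_{l=r+1}^k\Gamma_{k-l}(y,x)\,\sigma_l^2(x)\ \Big|\ \mathcal F_r\Big]\le48\kappa.$$

*Proof.* The sum vanishes if $\chi_{r+1}=0$, so assume that $Y_l\le2w$ for all $l\le r$. Since $\mathcal B(2w)\le2w$, induction using (5) gives $\mathbb E[Y_l\mid\mathcal F_r]\le2w$ for every $l$.

Set $U=6\kappa$, and let

$$\psi(t)=\begin{cases}t-t^2/(2U),&0\le t\le U,\\ U/2,&t>U.\end{cases}$$

This function is concave and nondecreasing, with $\psi(0)=0$ and $\psi(t)\le t$. Let $\mathcal L$ be the layer of $x$. For $x'\in\mathcal L$ and $l>r$, put

$$\Psi_l(x')=\mathbb E\big[\psi\big(Y_l(x')/w(x)\big)\mid\mathcal F_r\big].$$

Note that the normalizer is $w(x)$ for every $x'$.

Let $X_1,\dots,X_m$ be the targets at $x'$ in round $l$, divided by $w(x)$, and let $\bar X$ be their average. The Jensen gap $\psi(\bar X)-\frac1m\sum_i\psi(X_i)$ is always nonnegative. If $x'=x$ and $\chi_l=1$, all the $X_i$ lie in $[0,U]$, and the gap equals

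$$\frac1{2U}\Big(\frac1m\sum_iX_i^2-\bar X^2\Big).$$

Its mean given $\mathcal F_{l-1}$ is $(1-1/m)\sigma_l^2(x)/(2U)$. This is at least $\sigma_l^2(x)/(4U)$, because $m\ge2$.

Next, discard from $X_i$ the constant term, the other layers, and the rounds up to $r$. All of these contributions are nonnegative. By (A1), the remaining weights sum to at most one. Monotonicity, concavity and $\psi(0)=0$ therefore give

$$\psi(X_i)\ge\sum_{x''\in\mathcal L}\hat M_i(x',x'')\sum_{d=1}^{l-r-1}\nu(d)\,\psi\big(Y_{l-d}(x'')/w(x)\big),$$

where the sampled row $\hat M_i(x',\cdot)$ is independent of $\mathcal F_{l-1}$. Write $M_{\mathcal L}$ for the diagonal block of $M$ and $\mathbf e_x$ for the unit vector at $x$. Taking conditional expectations, we obtain

$$\Psi_l\ge M_{\mathcal L}\sum_{d=1}^{l-r-1}\nu(d)\Psi_{l-d}+\frac{\mathbb E[\sigma_l^2(x)\mid\mathcal F_r]}{4U}\,\mathbf e_x.$$

Block triangularity gives $M_{\mathcal L}^i(x,x)=M^i(x,x)=Q^i(x,x)$. Iterating the last inequality thus yields

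$$\frac1{4U}\sum_{l=r+1}^k\Gamma_{k-l}(x,x)\,\mathbb E[\sigma_l^2(x)\mid\mathcal F_r]\le\Psi_k(x)\le\frac{\mathbb E[Y_k(x)\mid\mathcal F_r]}{w(x)}\le2.$$

Since $8U=48\kappa$, this proves the case $y=x$.

For general $y$, run a killed chain with kernel $Q$ from $y$, with its $i$-th step taking time $D_i$. Splitting at the first visit to $x$ gives $\Gamma_t(y,x)=\sum_{t'\le t}p_{t'}\Gamma_{t-t'}(x,x)$, where $p_{t'}\ge0$ and $\sum p_{t'}\le1$. Apply the case already proved with $k-t'$ in place of $k$, and sum over $t'$. ∎

Now fix a node $y$ and deterministic weights $\omega_1,\dots,\omega_{2K}\ge0$ with sum at most one. Put

$$g_l(x)=\sum_{k\ge l}\omega_k\Gamma_{k-l}(y,x),\qquad \Xi=\sum_{l=1}^{2K}\chi_l\sum_xg_l(x)\xi_l(x).$$

Since $\sum_k\omega_kP(\tau_i=k-l)\le\min\{a_i,\|\omega\|_\infty\}$, we have

$$g_l(x)\le g^*(x):=\sum_i\min\{a_i,\|\omega\|_\infty\}\,Q^i(y,x).$$

**Lemma 3.** *Let $\Lambda\ge\sum_xg^*(x)$ be positive, and suppose that $\beta:=\sqrt{288\kappa\Lambda/m}\le48$. Then $P(|\Xi|\ge3\beta j)\le4^{-j}$ for every integer $j\ge0$.*

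*Proof.* Reveal the retained samples one at a time, round by round, in a fixed order. Then $\Xi$ is the final value of a martingale started at zero. Its increments have size at most $6\kappa\Lambda/m=\beta^2/48\le\beta$.

One sample affects at most three nodes. By Cauchy–Schwarz, the conditional variances of the increments in round $l$ sum to at most

$$\frac3m\sum_xg_l(x)^2\sigma_l^2(x)\le\frac3m\sum_xg^*(x)\,g_l(x)\sigma_l^2(x).$$

Lemma 2 gives $\mathbb E[\sum_{l>r}g_l(x)\sigma_l^2(x)\mid\mathcal F_r]\le48\kappa$ for every $r$. Applied with $r-1$, it also gives $g_r(x)\sigma_r^2(x)\le48\kappa$, because this term is $\mathcal F_{r-1}$-measurable. At any moment in round $r$, the conditional variance of the remaining part of the martingale is therefore at most $\frac3m\Lambda\cdot96\kappa=\beta^2$.

We finish with the John–Nirenberg argument (Garsia 1973). When the absolute value of the martingale first reaches $3\beta j$, it is at most $3\beta j+\beta$. Reaching $3\beta(j+1)$ requires a further displacement of at least $2\beta$. By Kolmogorov's maximal inequality, this has conditional probability at most $1/4$. Induction on $j$ completes the proof. ∎

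*Proof of Proposition 1.*

**Step 1: the iterates stay below $2w$.** Let $\omega$ be the unit mass at a round $k$. By Lemma 1(a),

$$\sum_xg^*(x)\le\sum_{i<t_0}a_i+4Ta_{t_0}\le CJ.$$

By (4), we may apply Lemma 3 with $\beta\le C/(\sqrt{C_0}\,\ell)$. Take $j=\lfloor1/(3\beta)\rfloor$. For large $C_0$, this gives $P(|\Xi|\ge1)\le\delta/(48nK)$.

There are at most $6nK$ pairs of a round and a node. With probability at least $1-\delta/8$, all the corresponding variables satisfy $|\Xi|<1$. On this event, if $\chi_k=1$, then (7) gives $Y_k\le\mathbb EY_k+w\le2w$, so $\chi_{k+1}=1$. Since $\chi_1=1$, all the indicators equal one.

**Step 2: fluctuation of the average.** By (5), $\bar F=\sum_k\omega_kY_k$ with $\sum_k\omega_k\le1$ and $\|\omega\|_\infty\le1/K$. We may thus take $\Lambda=4T/K$. This gives $\beta=48\sqrt{\kappa T/N}$, which is at most $48$ by (4).

Lemma 3 with $j=\lceil\log_4(8/\delta)\rceil$ shows that $|\Xi|\le C\sqrt{\kappa T/N}\log(1/\delta)$, except with probability $\delta/8$. On the event of Step 1, $\Xi=(\bar F(y)-\mathbb E\bar F(y))/w(y)$.

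**Step 3: bias.** By (6), Lemma 1(b) and (4),

$$|\mathbb E\bar F-f|\le Ce^{-cK/(JT)}w\le Cw/N.$$

Adding this to Step 2 proves the proposition. ∎

### C. Proof of Theorem 1

Let $P$ be the transition matrix of $\pi$ restricted to $\mathcal S$, and let $\bar r(s)=\mathbb E_s[R]$. Put $A=\operatorname{diag}(\bar\Phi)P$ and $A_R(s,s')=\bar\Phi(s)\mathbb E_s[R\,\mathbf 1\{S'=s'\}]$. The linear part of (3) is

$$MF=\big(\gamma PF_v,\ \ AF_h,\ \ z\Phi F_v+A_RF_h+\gamma AF_u\big).$$

Terminal values belong to the nonnegative constant term. With the three components as layers, (A1) holds. The spectral radius of $M$ is below one, because episodes terminate.

**Weights.** Take $w=(v+H,\ h,\ u+Hh)$. Since $z\Phi+Ah\le h$,

$$\mathcal Bw-f=M(H,0,Hh)\le(H,0,Hh)=w-f.$$

Thus $Mw\le\mathcal Bw\le w$.

Let $W=\sum_iM^iw$, so that $W=w+MW$. By (2), $W_v\le2HT$. Also $A^ih(s)\le P_s(L>i,\,Z=z)$, so $W_h=(I-A)^{-1}h\le Th$. From (3), $(I-A)^{-1}z\Phi\le h$ and $(I-\gamma A)^{-1}A_Rh\le u$. As $w_u\le2Hh$,

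$$W_u=(I-\gamma A)^{-1}\big(w_u+z\Phi W_v+A_RW_h\big)\le2HTh+2HTh+Tu\le4Tw_u.$$

This proves (A3).

For the initialization, take $w'=(H,\ 1,\ v+H)$, so that $|F_0|\le B_0w'$. The $u$ component of $Mw'$ is at most $\Phi H+\bar\Phi(\bar r+\gamma Pv+H)\le v+H$, and hence $Mw'\le w'$. The first two components of $\sum_iM^iw'$ are at most $HT$ and $T$. The third is at most

$$(I-\gamma A)^{-1}(2H+HT\Phi+T\bar r)\le3HT+Tv.$$

So Lemma 1(b) applies to both $w$ and $w'$.

**The quotient.** Define $\|F\|_s=(H|F_h(s)|+|F_u(s)|)/h(s)$. Then $\|w\|_s\le3H$ and $\|w'\|_s\le3H/h(s)$. For every table $F$,

$$|\mathrm{val}_s(F)-v^z(s)|\le2\|F-f\|_s.\tag{8}$$

Indeed, if $\|F-f\|_s\ge H/2$, this follows from clipping. Otherwise $F_h(s)\ge h(s)/2$, while $|F_u(s)-v^z(s)F_h(s)|\le h(s)\|F-f\|_s$.

**Part (i).** By Lemma 1(b),

$$|\mathcal B^kF_0-f|\le M^k(B_0w'+w)\le2^{-\lfloor k/t_0\rfloor}(B_0w'+w).$$

Apply (8) and $t_0\le9T$.

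**Part (ii).** For the analysis only, define a truncated system by replacing $\bar\Phi(s)$ in (3) with $\bar\Phi(s)\mathbf 1\{\rho(s,S')\le\kappa\}$. Mark its quantities with a tilde. Conditioning on the first step shows that its fixed point $\tilde f$ has $\tilde v=v$ and

$$\tilde h(s)=P_s(Z=z,\ \mathcal E_\kappa^c),\qquad \tilde u(s)=\mathbb E_s[G_0\mathbf 1\{Z=z,\ \mathcal E_\kappa^c\}].$$

Hence $\|f-\tilde f\|_s=\Delta_\kappa(s)$.

Truncation only decreases coefficients, so (A1), (A3) and the first half of (A2) persist. For the second half, apply the truncated sample map to $w$ at any state $s''$:

- The $v$ entry is at most $3H\le3w_v(s'')$.
- The $h$ entry is at most $\kappa h(s'')$, both for an untruncated transition and for a truncated one, where it equals $z\Phi(s'')\le h(s'')$.
- The $u$ entry is at most $3H$ times the $h$ entry, because $R\le H$, $w_v\le2H$ and $w_u\le2Hh$. It is thus at most $3\kappa w_u(s'')$.

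These bounds and (A1) are preserved by averaging over actions with weights $\pi(a\mid s'')$, which leaves the mean map unchanged. This covers the off-policy version.

The weight $w$ vanishes at the $h$ and $u$ nodes of states with $h=0$. At such a state, (3) forces $z\Phi=0$ and $\bar\Phi\,h(S')=0$ almost surely. From zero initialization these nodes remain zero, and we delete them. Proposition 1 now applies to the truncated system.

Let $\bar F^0$ and $\tilde F$ be the averaged outputs of the original and truncated systems, both run from zero on the same samples. Decompose

$$\bar F-f=(\tilde F-\tilde f)+(\tilde f-f)+(\bar F^0-\tilde F)+(\bar F-\bar F^0).$$

*First term.* Apply Proposition 1 at the $h$ and $u$ nodes of $s$. Except with probability $\delta/2$, we have $\|\tilde F-\tilde f\|_s\le CH\sqrt{\kappa T/N}\log(1/\delta)$.

*Second term.* Its seminorm is $\Delta_\kappa(s)$.

*Third term.* It is nonnegative, by monotonicity of the updates. By (6), the difference between the two runs at round $k$ has mean

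$$\mathbb E\sum_{i<I_k}(M^ib-\tilde M^i\tilde b)\le f-\tilde f,$$

since every summand is nonnegative. Markov's inequality gives $\|\bar F^0-\tilde F\|_s\le4\Delta_\kappa(s)/\delta$, except with probability $\delta/4$.

*Fourth term.* It is a nonnegative random matrix applied to $F_0$. By (6), this matrix has mean $\frac1K\sum_{k=K+1}^{2K}\mathbb E[M^{I_k}]$. Lemma 1(b) and (4) give

$$\mathbb E\|\bar F-\bar F^0\|_s\le Ce^{-cK/(JT)}\frac{B_0H}{h(s)}\le\frac{CH\delta}{N}.$$

So this seminorm is at most $4CH/N$, except with probability $\delta/4$.

Add the four bounds and apply (8). ∎

### D. Proof of Theorem 2

**Upper bounds.** Let $\ell_*=\log(n\kappa TH/\varepsilon)$. For a large universal constant $C_1$, take $F_0=0$ and

$$K=\lceil C_1TJ\ell_*\rceil,\qquad m=\Big\lceil C_1\kappa\Big(J\ell_*^2+\frac{H^2}{\varepsilon^2J\ell_*}\Big)\Big\rceil.$$

At failure probability $1/4$, we have $\ell=O(\ell_*+\log C_1)$, so (4) holds. Also $N\ge C_1^2\kappa TH^2/\varepsilon^2$. By Theorem 1, one run has error at most $\varepsilon/4$ at any given state, with probability at least $3/4$. Since $\log^5x\le Cx^2$ for $x\ge1$, its cost is

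$$N=O\big(\kappa T(H^2/\varepsilon^2+\ell_*^5)\big)=O\big(\kappa T(H^2/\varepsilon^2+\log^5(n\kappa T))\big).$$

By Hoeffding's inequality, the median of $O(\log(n/\delta))$ independent runs fails at a given state with probability at most $\delta/n$. A union bound proves the claim for $N_{\rm val}$.

For the NIE, estimate $v^1_{\pi_a}(s_0)$ and $v^0_{\pi_a}(s_0)$ to within $\varepsilon/4$ in this way. For either policy, the $h$ equation alone, with $z=1$, satisfies (A1)–(A3) with $w\equiv1$. Proposition 1 therefore estimates each of the two probabilities in (1) to within $\varepsilon/(4H)$ at the same cost. Take medians of $O(\log(1/\delta))$ runs, clip the probabilities to $[0,1]$, and substitute into (1). The error is at most $\varepsilon/2+H\cdot\varepsilon/(2H)=\varepsilon$, with probability at least $1-\delta$.

**The hard instances.** Set

$$t=T/3,\qquad q=\frac4{3\kappa}\le\frac13,\qquad \eta=\frac{100\varepsilon}H\le\frac12,\qquad r_0=H/H_\gamma.$$

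Use four states $s_0,s_+,s_-,s_\star$, and let $\Phi$ be the indicator of $s_\star$.

- From $s_0$, move to $s_+$ with reward $r_0$ or to $s_-$ with reward $0$, each with probability $1/2$.
- From $s_\pm$, stay with probability $1-1/t$, move to $s_\star$ with probability $q_\pm/t$, and terminate otherwise. Every transition from $s_+$ pays $r_0$, and every transition from $s_-$ pays $0$.
- From $s_\star$, terminate with reward $0$.

Let $q_-=q$. The two hypotheses are $q_+=q$ and $q_+=(1+\eta)q\le1/2$.

The holding time at $s_\pm$ is independent of the exit taken. All mean lengths in (2) are therefore at most $t+2<T$, and all values are at most $r_0H_\gamma=H$. For both values of $z$, every ratio $\rho$ is at most $\max\{1/q,2\}<\kappa$.

Put $\gamma'=\gamma(1-1/t)$, so that $1-\gamma'\le4/H_\gamma$. Given that the episode passes through $s_+$, and whichever exit it takes, its mean return is

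$$V=r_0\Big(1+\frac{\gamma}{1-\gamma'}\Big)\ge\frac{r_0}{1-\gamma'}\ge\frac H4.$$

Thus $v^1(s_0)=Vq_+/(q_++q)$. Its values under the two hypotheses differ by

$$\frac{V\eta}{2(2+\eta)}\ge\frac{H\eta}{20}=5\varepsilon.$$

For $z=0$, exchange the two exits of $s_\pm$. The constraints still hold, and the same formula gives $v^0(s_0)$.

Only samples at $s_+$ distinguish the hypotheses. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, each such sample contributes at most

$$\frac{(q\eta)^2}{t\,q(1-q)}\le d_0:=\frac{6\eta^2}{\kappa T}.$$

The Bretagnolle–Huber inequality (Tsybakov 2009) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Under a uniform prior, every test therefore errs with probability at least $\frac14e^{-Nd_0}$.

**Lower bound for the values.** Take $n'=\lfloor n/4\rfloor\ge n/7$ disjoint copies, with independent uniform hypotheses. Any remaining states terminate at once with reward $0$. An estimate that is $\varepsilon$-accurate at all states identifies all $n'$ hypotheses. The posterior factorizes over the copies, so

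$$1-\delta\le\big(1-\tfrac14e^{-Nd_0}\big)^{n'}.$$

Using $-\log(1-\delta)\le2\delta$ and $n/\delta\ge80$, we obtain

$$Nd_0\ge\log\frac n{56\delta}\ge c\log\frac n\delta .$$

Substituting $d_0$ and $\eta$ proves the bound on $N_{\rm val}$.

**Lower bound for the NIE.** Use one copy, with the above dynamics as $\pi_a$. Add an action at $s_0$ that leads directly to $s_\star$ with reward $0$. Let $\pi_b$ take this action and agree with $\pi_a$ elsewhere. The second factor in (1) is then at least $1/2$.

Under the first hypothesis, $v^1(s_0)=v^0(s_0)=V/2$, so the NIE is zero. Under the second, $v^1(s_0)\ge V/2+5\varepsilon$ and $v^0(s_0)\le V/2$, so the NIE is at least $2.5\varepsilon$. An $\varepsilon$-accurate estimate distinguishes the two. This forces $Nd_0\ge\log(1/(4\delta))\ge c\log(1/\delta)$.

**The restriction $0<\Phi<1$.** Replace the values $0$ and $1$ of $\Phi$ by $\zeta$ and $1-\zeta$. The law of the data does not change. At $s_0$ and $s_\pm$, both outcomes of $Z$ have positive probability when $\zeta=0$. The ratios, conditional lengths and conditional values at these states are therefore continuous at $\zeta=0$, and so is the NIE. Every other state terminates at once, and has ratio one and length one.

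For small $\zeta>0$, the strict bounds by $\kappa$ and $T$ persist, and the separations stay above $2\varepsilon$. Values remain at most $r_0H_\gamma=H$. Both lower bounds follow as before. ∎
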